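\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{definition}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Kms}{\mathscr K_{\rm ms}}
\newcommand{\tP}{\widetilde P}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A Short Proof for Policy Iteration in Indefinite Stochastic
Linear Quadratic Control: A Threshold Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy iteration (PI) for stochastic linear quadratic control is harder to
analyze when the weights are indefinite, because a value matrix need not be
a Lyapunov function. Cao, Wang and Cao proved that, if the initial gain is
mean-square stabilizing and the Riccati matrix inequality is strictly
feasible, then PI stays stabilizing and converges monotonically to the
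stabilizing Riccati solution. This paper gives a short, self-contained proof
of their theorem under the same assumptions. Any strictly feasible matrix
acts as a threshold: a gain is stabilizing exactly when a supersolution of
its evaluation equation lies above that matrix. This one test bounds the
iterates and shows that both the improved gains and the limit gain are
stabilizing. No Perron--Frobenius eigenvector, stability-transfer lemma or
Riccati existence theorem is used. The same tools reprove their conditional
model-free stabilization certificate, for exact expectations and under a
weaker rank condition.
\end{abstract}

\section{Introduction}
Many reinforcement learning methods for linear quadratic control are
data-driven forms of policy iteration (PI), and their guarantees rest on the
convergence of the exact iteration. For positive definite weights, the
argument goes back to Kleinman \cite{kleinman} and, with multiplicative
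noise, to Wonham \cite{wonham}. Li, Li, Peng and Xu \cite{llpx} give it for
noise that depends on both state and control. Its key point is that the
value matrix of one gain is a Lyapunov function for the next.

Stochastic linear quadratic (SLQ) problems can be well posed with indefinite
weights \cite{ramizhou}. The value matrices may then be indefinite, and this
argument fails. Cao, Wang and Cao \cite[Theorem~1]{cwc} showed that PI
nevertheless preserves mean-square stability and converges monotonically,
provided that it starts from a stabilizing gain and that a linear matrix
inequality (LMI) is strictly feasible. Their result supports a two-phase
algorithm, whose first phase searches for the initial gain by shifting the
spectrum of a Lyapunov operator.

Existing proofs for indefinite weights are of two kinds. The first uses
Perron--Frobenius theory, as in the analysis of Newton's method by Damm and
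Hinrichsen \cite{dh}. The proof in \cite{cwc} is of this kind. It imports
the stabilizing solution of the stochastic algebraic Riccati equation (SARE)
from \cite{rcmz}, and twice derives a contradiction from a positive
semidefinite eigenvector \cite{zhangchen}. The second kind, and the shortest
that we know, is due to Ackermann and Reis \cite[Section~4]{ar}. They replace
the eigenvector by a stability-transfer lemma, proved by a compactness
argument on the kernel of a gain difference. Both \cite{dh} and \cite{ar}
also allow a non-strict LMI, in which case the limit gain need not be
stabilizing. Each of these proofs reaches a non-strict Lyapunov inequality
and then needs a separate device to deduce stability.

Under the assumptions of \cite{cwc}, that step can be removed. If value
matrices are measured from a strict solution $\tP$ of the LMI, the Lyapunov
inequality is already strict. The idea of subtracting a solution of the LMI
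is not ours. It underlies the dissipation inequality of Willems
\cite{willems}, and appears in indefinite SLQ control in \cite{du} and as
the relaxed compensator of \cite{lly}. It could also be used to transform
the problem into the definite one with cross terms treated in \cite{llpx}.
We work with the original iteration, for which the idea reduces to a
two-line stability test. The contributions are as follows.

1) We prove \cite[Theorem~1]{cwc} in full from this test and the fact that
the improved gain minimizes a quadratic expression. Existence and uniqueness
of the stabilizing SARE solution come out of the same proof. The argument
consists of Section~\ref{sec:prelim} and
Appendices~\ref{app:lyap} and~\ref{app:main}.

2) Two supplements use the same tools. For a non-strict LMI, a short
perturbation argument replaces the stability-transfer lemma. For the
two-phase algorithm with exact expectations, we reprove the conditional
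certificate \cite[Theorem~2 and Corollary~1]{cwc} under a weaker rank
condition. We make no claim that the first phase terminates.

Section~\ref{sec:problem} states the main theorem and the test.
Sections~\ref{sec:mb} and~\ref{sec:mf} contain the model-based and
model-free supplements. Section~\ref{sec:ex} gives an example, and
Section~\ref{sec:concl} concludes.

\textbf{Notation.}
We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, with the
trace inner product and the semidefinite order. The symbols $\|\cdot\|$,
$\Tr$, $\lambda_{\min}$ and $\lambda_{\max}$ denote the induced 2-norm, the
trace and the extreme eigenvalues. The largest real part of an eigenvalue of
a linear operator $\mathcal A$ is $s(\mathcal A)$.

\section{Problem formulation and preliminaries}\label{sec:problem}

\subsection{Problem formulation}
Let $w$ be a scalar Wiener process. The system and the cost are
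\begin{gather}
\mathrm dx=(Ax+Bu)\,\mathrm dt+(Cx+Du)\,\mathrm dw,\quad x(0)=x_0,
\label{eq:sys}\\
J(x_0,u)=\mathbb E\int_0^\infty(x^\top Qx+u^\top Ru)\,\mathrm dt,\notag
\end{gather}
where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. No sign condition is
imposed on $Q\in\mathbb S^n$ or $R\in\mathbb S^m$. For a feedback $u=-Kx$,
put $A_K=A-BK$, $C_K=C-DK$ and $Q_K=Q+K^\top RK$. The Lyapunov operator on
$\mathbb S^n$ and its adjoint are
\begin{align*}
\mathcal L_K(Z)&=A_KZ+ZA_K^\top+C_KZC_K^\top,\\
\mathcal L_K^*(P)&=A_K^\top P+PA_K+C_K^\top PC_K.
\end{align*}
For $P\in\mathbb S^n$, set
\begin{gather*}
G(P)=R+D^\top PD,\qquad L(P)=B^\top P+D^\top PC,\\
H(P)=\begin{bmatrix}
A^\top P+PA+C^\top PC+Q&L(P)^\top\\ L(P)&G(P)
\end{bmatrix},
\end{gather*}
and let $\mathcal M=\{P:G(P)>0,\ H(P)\ge0\}$. When $G(P)>0$, define
$K(P)=G(P)^{-1}L(P)$ and
\[
\mathcal R(P)=A^\top P+PA+C^\top PC+Q-L(P)^\top K(P).
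\]
The SARE is the equation $\mathcal R(P)=0$.

\begin{definition}
The set of (mean-square) stabilizing gains is
$\Kms=\{K:s(\mathcal L_K)<0\}$. A stabilizing solution of the SARE is a
matrix $P\in\mathbb S^n$ with $G(P)>0$, $\mathcal R(P)=0$ and $K(P)\in\Kms$.
\end{definition}

The assumptions are those of \cite{cwc}.

\begin{asm}\label{as:stab}
$\Kms\ne\varnothing$.
\end{asm}

\begin{asm}\label{as:strict}
There is $\tP\in\mathbb S^n$ with $H(\tP)>0$, and hence $G(\tP)>0$.
\end{asm}

In \cite{cwc}, Assumption~\ref{as:strict} is also phrased as
``$\mathcal M$ has a nonempty interior''. For completeness,
Appendix~\ref{app:interior} checks that the two forms agree under
Assumption~\ref{as:stab}.

\begin{thm}[Indefinite PI {\cite[Theorem~1]{cwc}}]\label{thm:main}
Under Assumptions~\ref{as:stab} and~\ref{as:strict}, the SARE has exactly
one stabilizing solution $P^*$. Put $K^*=K(P^*)$. For any $K^0\in\Kms$, the
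iteration
\begin{equation}\label{eq:PI}
\mathcal L_{K^k}^*(P^k)+Q_{K^k}=0,\qquad K^{k+1}=K(P^k)
\end{equation}
is well defined, and:
\begin{enumerate}
\item $P^k\ge P^*$ and $G(P^k)\ge G(P^*)>0$ for all $k\ge0$;
\item $K^k\in\Kms$ for all $k\ge0$;
\item $P^*\le P^{k+1}\le P^k$ for all $k\ge0$;
\item $P^k\to P^*$ and $K^k\to K^*$ as $k\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Preliminaries}\label{sec:prelim}
Let $\Phi(P,K)=\mathcal L_K^*(P)+Q_K$. Multiplying out gives
\begin{equation}\label{eq:quad}
\Phi(P,K)=\begin{bmatrix}I\\-K\end{bmatrix}^\top H(P)
\begin{bmatrix}I\\-K\end{bmatrix}.
\end{equation}
If $G(P)>0$, completing the square in \eqref{eq:quad} gives
\begin{equation}\label{eq:square}
\Phi(P,K)=\mathcal R(P)+(K-K(P))^\top G(P)(K-K(P)).
\end{equation}
The proof of Theorem~\ref{thm:main} needs only the consequence
\begin{equation}\label{eq:min}
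\mathcal R(P)=\Phi(P,K(P))\le\Phi(P,K)\quad\text{for every }K.
\end{equation}

The first lemma is the classical Lyapunov criterion; see, for example,
\cite[Lemma~2.1]{llpx}. Its proof is included so that nothing is imported.

\begin{lemma}[Lyapunov criterion]\label{lem:lyap}
Let $X\in\mathbb S^n$.
\begin{enumerate}
\item[(i)] If $K\in\Kms$, then $\mathcal L_K^*$ is invertible, and
$\mathcal L_K^*(X)\le0$ implies $X\ge0$.
\item[(ii)] If $X\ge0$ and $\mathcal L_K^*(X)<0$, then $K\in\Kms$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lyap}.
\end{proof}

\begin{lemma}[Comparison and threshold test]\label{lem:test}
Suppose that $\Phi(P,K)\le0$.
\begin{enumerate}
\item[(a)] If $K\in\Kms$ and $\Phi(S,K)\ge0$, then $S\le P$.
\item[(b)] Under Assumption~\ref{as:strict},
\begin{equation}\label{eq:test}
K\in\Kms\quad\Longleftrightarrow\quad P\ge\tP.
\end{equation}
\end{enumerate}
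\end{lemma}

\begin{proof}
Since $\mathcal L_K^*(P-S)=\Phi(P,K)-\Phi(S,K)$, part~(a) follows from
Lemma~\ref{lem:lyap}(i). By \eqref{eq:quad}, $\Phi(\tP,K)>0$ for every $K$.
Hence $\mathcal L_K^*(P-\tP)<0$, and the two parts of Lemma~\ref{lem:lyap}
are the two directions of \eqref{eq:test}.
\end{proof}

\begin{remark}
The right side of \eqref{eq:test} does not involve $K$, so stability passes
from one gain to the next:
\[
K^k\in\Kms\ \Longrightarrow\ P^k\ge\tP\ \Longrightarrow\ K^{k+1}\in\Kms.
\]
It is also a closed condition, so stability passes to the limit. These two
observations replace the two eigenvector arguments of \cite{cwc}. The
algorithm itself does not need to know $\tP$.
\end{remark}

\section{Model-based PI analysis via Lyapunov criteria}\label{sec:mb}
This section and the next are not used in the proof of
Theorem~\ref{thm:main}.

\subsection{Non-strict feasibility}
The following statement is known \cite{dh,ar}. We include it to show that,
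at this generality too, neither an eigenvector nor a transfer lemma is
needed.

\begin{proposition}\label{prop:weak}
Suppose that $\mathcal M\ne\varnothing$ and $K^0\in\Kms$. Then \eqref{eq:PI}
is well defined and every $K^k$ is stabilizing. The matrices $P^k$ decrease
to the greatest element $P^+$ of $\mathcal M$, which solves the SARE, and
$K^k\to K(P^+)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

\subsection{The stabilizer search of Phase~I}
We recall the first phase of \cite{cwc}. Fix auxiliary weights
$Q_{\rm a}>0$ and $R_{\rm a}>0$. Let $G_{\rm a}$ and $\Phi_{\rm a}$ be $G$
and $\Phi$ formed with these weights, and put
$Q_{{\rm a},k}=Q_{\rm a}+(K_{\rm a}^k)^\top R_{\rm a}K_{\rm a}^k$. From a
gain $K_{\rm a}^0$ and a real shift $r_0$, compute
\begin{gather}
\Phi_{\rm a}(P_{\rm a}^k,K_{\rm a}^k)=r_kP_{\rm a}^k,\label{eq:aeval}\\
K_{\rm a}^{k+1}=G_{\rm a}(P_{\rm a}^k)^{-1}L(P_{\rm a}^k),\label{eq:aimp}\\
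r_{k+1}=r_k-2\alpha_{k+1},\quad
0<\alpha_{k+1}<
\frac{\lambda_{\min}(Q_{{\rm a},k+1})}{2\lambda_{\max}(P_{\rm a}^k)}.
\label{eq:step}
\end{gather}
In the notation of \cite{cwc}, $r_k=\bar r-2c_k$. Both step rules used there
satisfy \eqref{eq:step}.

\begin{proposition}\label{prop:phase1}
Suppose that $s(\mathcal L_{K_{\rm a}^0})<r_0$, or that \eqref{eq:aeval} has
a solution $P_{\rm a}^0\ge0$ at $k=0$. Then
\eqref{eq:aeval}--\eqref{eq:step} are well defined, each $P_{\rm a}^k$ is
unique, and $s(\mathcal L_{K_{\rm a}^k})<r_k$ for all $k$.
\end{proposition}

\begin{proof}
Replacing $A$ by $A-\frac r2I$ subtracts $r$ times the identity from
$\mathcal L_K$, so Lemma~\ref{lem:lyap} applies to the shifted operators. By
its part~(ii), the second hypothesis implies the first.

Suppose that $s(\mathcal L_{K_{\rm a}^k})<r_k$. By part~(i),
\eqref{eq:aeval} has a unique solution $P=P_{\rm a}^k$, and $P\ge0$. Thus
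$G_{\rm a}(P)>0$, and $P\ne0$ because $Q_{{\rm a},k}>0$. By \eqref{eq:min},
$\Phi_{\rm a}(P,K_{\rm a}^{k+1})\le r_kP$. Therefore
\[
\mathcal L_{K_{\rm a}^{k+1}}^*(P)-r_{k+1}P
\le2\alpha_{k+1}P-Q_{{\rm a},k+1}<0,
\]
and part~(ii) gives $s(\mathcal L_{K_{\rm a}^{k+1}})<r_{k+1}$.
\end{proof}

\section{Model-free PI analysis via Lyapunov criteria}\label{sec:mf}

\subsection{Policy evaluation from data}
Let $(x,u)$ solve \eqref{eq:sys}, where $u$ is progressively measurable and
$\mathbb E\int_0^T\|u\|^2\mathrm dt<\infty$ for all $T$. Fix sampling times
$t_0<\dots<t_q$. For a gain $K$, put $v=u+Kx$. For $P\in\mathbb S^n$ and
$N\in\mathbb S^{n+m}$, define vectors in $\mathbb R^q$ by
\begin{align*}
\Delta(P)_\ell&=\mathbb E\big[x^\top Px\big]_{t_\ell}^{t_{\ell+1}},\\
\mathcal J_K(N)_\ell&=\mathbb E\int_{t_\ell}^{t_{\ell+1}}
\begin{bmatrix}x\\v\end{bmatrix}^\top N
\begin{bmatrix}x\\v\end{bmatrix}\mathrm dt.
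\end{align*}
The regressions of \cite{cwc} solve
\begin{equation}\label{eq:reg}
\Delta(P)=\mathcal J_K\!\left(
\begin{bmatrix}rP-W&\Xi^\top\\ \Xi&\Gamma\end{bmatrix}\right)
\end{equation}
for $(P,\Xi,\Gamma)$, and take $(U+\Gamma)^{-1}(\Xi+\Gamma K)$ as the next
gain. Phase~I uses $(K,r,W,U)=(K_{\rm a}^k,r_k,Q_{{\rm a},k},R_{\rm a})$,
and Phase~II uses $(K^k,0,Q_{K^k},R)$.

\begin{asm}\label{as:data}
The expectations are exact, and the linear map $\mathcal J_0$ is injective.
\end{asm}

This is a rank condition of the kind introduced in \cite{jiang}. Since
$(x,v)$ is an invertible linear image of $(x,u)$, it makes every
$\mathcal J_K$ injective.

\subsection{Main result for the two-phase algorithm}

\begin{thm}[Conditional certificate]\label{thm:mf}
Let Assumption~\ref{as:data} hold. Suppose that the Phase~I regression at
$k=0$ has a solution with $P_{\rm a}^0>0$, and that the steps obey
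\eqref{eq:step}. If Phase~I reaches an index $k_\star$ with
$r_{k_\star}\le-\varepsilon\le0$, then $K^\dagger=K_{\rm a}^{k_\star}$
satisfies $s(\mathcal L_{K^\dagger})<-\varepsilon$, so $K^\dagger\in\Kms$.
If Assumption~\ref{as:strict} also holds, then Phase~II, started at
$K^0=K^\dagger$, generates the sequence of Theorem~\ref{thm:main}.
\end{thm}

\begin{proof}
The drift and diffusion in \eqref{eq:sys} are $A_Kx+Bv$ and $C_Kx+Dv$. With
$E_P=L(P)-D^\top PDK$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\Delta(P)=\mathcal J_K\!\left(
\begin{bmatrix}\mathcal L_K^*(P)&E_P^\top\\ E_P&D^\top PD\end{bmatrix}
\right)
\end{equation}
for every $P\in\mathbb S^n$. By injectivity, \eqref{eq:reg} is equivalent to
\[
\mathcal L_K^*(P)+W=rP,\qquad \Xi=E_P,\qquad\Gamma=D^\top PD.
\]
Then $\Xi+\Gamma K=L(P)$, so the two phases are exactly
\eqref{eq:aeval}--\eqref{eq:step} and \eqref{eq:PI}. Apply
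Proposition~\ref{prop:phase1} and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Assumption~4 of \cite{cwc} asks that the matrices of $\Delta$ and
$\mathcal J_K$, placed side by side, have full column rank. This implies
that $\mathcal J_K$ is injective, so Theorem~\ref{thm:mf} contains
\cite[Theorem~2 and Corollary~1]{cwc}. The weakening is needed: by
\eqref{eq:ito}, the range of $\Delta$ lies in that of $\mathcal J_K$, so the
stronger condition cannot hold for exact expectations.
\end{remark}

\section{Example}\label{sec:ex}
Take $n=m=1$, $A=-1$, $B=D=1$, $C=0$, $Q=-3/2$ and $R=3$. Then
$\mathcal L_K$ is multiplication by $K^2-2K-2$. Assumption~\ref{as:strict}
holds with $\tP=-5/4$, since
\[
H(\tP)=\begin{bmatrix}1&-5/4\\-5/4&7/4\end{bmatrix}>0.
\]
From $K^0=0$, the iteration gives $P^0=-3/4$, $K^1=-1/3$, $P^1=-21/22$ and
$K^2=-7/15$. The value matrices are negative, so they are not Lyapunov
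functions. The differences $P^0-\tP=1/2$ and $P^1-\tP=13/44$ are.

The SARE has the roots $-1$ and $-3/2$. The first lies above $\tP$, and its
gain $-1/2$ is stabilizing. The second lies below $\tP$, and its gain $-1$
is not, as \eqref{eq:test} predicts.

\section{Conclusion}\label{sec:concl}
Under stabilizability and strict feasibility, a single order test decides
the stability of every gain produced by indefinite PI and of the limit gain.
Together with completion of squares, it proves monotone convergence and the
existence of a unique stabilizing SARE solution. Termination of Phase~I and
the effect of sampling errors are separate questions that are not treated
here.

\appendix

\subsection{Proof of Lemma~\ref{lem:lyap}}\label{app:lyap}
Let $T_t=e^{t\mathcal L_K^*}$. Under $u=-Kx$, It\^o's formula shows that
$\Sigma=\mathbb E[xx^\top]$ solves $\dot\Sigma=\mathcal L_K(\Sigma)$. Hence
$x_0^\top T_t(Z)x_0=\mathbb E[x(t)^\top Zx(t)]$, so $T_t$ preserves the
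semidefinite order. With $Y=-\mathcal L_K^*(X)$,
\begin{equation}\label{eq:flow}
X=T_\tau(X)+\int_0^\tau T_t(Y)\,\mathrm dt,\qquad\tau\ge0.
\end{equation}

(i) Here $s(\mathcal L_K^*)=s(\mathcal L_K)<0$, so $\mathcal L_K^*$ is
invertible and $T_\tau\to0$. If $Y\ge0$, letting $\tau\to\infty$ in
\eqref{eq:flow} gives $X\ge0$.

(ii) By \eqref{eq:flow}, $\int_0^\infty\Tr T_t(Y)\,\mathrm dt\le\Tr X$. Since
$Y>0$, every $Z\in\mathbb S^n$ satisfies $-cY\le Z\le cY$ for some $c>0$.
Thus $\|T_t(Z)\|\le c\Tr T_t(Y)$ is integrable on $[0,\infty)$. Applied to
the real and imaginary parts of an eigenvector, this shows that
$|e^{\lambda t}|$ is integrable for each eigenvalue $\lambda$ of
$\mathcal L_K^*$. Hence $s(\mathcal L_K)<0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\noindent\emph{Step 1: one iteration.}
Suppose that $K^k\in\Kms$. By Lemma~\ref{lem:lyap}(i), there is a unique
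$P^k$ with $\Phi(P^k,K^k)=0$. The test \eqref{eq:test} gives $P^k\ge\tP$, so
$G(P^k)\ge G(\tP)>0$ and $K^{k+1}$ is defined. By \eqref{eq:min},
\[
\Phi(P^k,K^{k+1})\le\Phi(P^k,K^k)=0.
\]
The test, now applied to $(P^k,K^{k+1})$, gives $K^{k+1}\in\Kms$. Thus
$P^{k+1}$ exists, and Lemma~\ref{lem:test}(a) with $S=P^{k+1}$ gives
$P^{k+1}\le P^k$. By induction, all of this holds for every $k$.

\medskip
\noindent\emph{Step 2: the limit.}
The sequence $P^k$ decreases and is bounded below by $\tP$, so it has a
limit $P^*\ge\tP$. Then $G(P^*)>0$, and continuity gives
$K^k\to K^*:=K(P^*)$ and $\mathcal R(P^*)=\Phi(P^*,K^*)=0$. By the test,
$K^*\in\Kms$. So $P^*$ is a stabilizing solution. Items 1)--4) follow,
because $P^k$ decreases to $P^*$ and $G$ is order preserving.

\medskip
\noindent\emph{Step 3: uniqueness.}
Let $P$ and $S$ be stabilizing solutions. By \eqref{eq:min},
$\Phi(S,K(P))\ge0=\Phi(P,K(P))$. Lemma~\ref{lem:test}(a) gives $S\le P$, and
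by symmetry $S=P$. \hfill$\square$

\subsection{The two forms of Assumption~\ref{as:strict}}\label{app:interior}
If $H(\tP)>0$, then $\tP$ is interior to $\mathcal M$ by continuity.
Conversely, let $S$ be interior to $\mathcal M$ and let $K\in\Kms$. By
Lemma~\ref{lem:lyap}(i), choose $X\ge0$ with $\mathcal L_K^*(X)=-I$. Put
$N=H(S+X)-H(S)$. Since $H$ is affine, $H(S)\pm tN\ge0$ for small $t>0$.

Suppose that $H(S)z=0$, where $z=(x,u)$. Both semidefinite forms
$H(S)\pm tN$ then vanish at $z$, so $Nz=0$. Let $y=(x,-Kx)$ and write
$y-z=(0,v)$. By \eqref{eq:quad},
\[
-\|x\|^2=y^\top Ny=(y-z)^\top N(y-z)=v^\top D^\top XDv\ge0.
\]
Thus $x=0$, and $G(S)>0$ forces $u=0$. Hence $H(S)>0$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:weak}}\label{app:weak}
Fix $S\in\mathcal M$. By \eqref{eq:quad}, $\Phi(S,K)\ge0$ for every $K$. If
$K^k\in\Kms$, Lemma~\ref{lem:test}(a) gives $P^k\ge S$, so $G(P^k)>0$. In
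Step~1 of Appendix~\ref{app:main}, only the stability of $K^{k+1}$ needs a
new argument.

Choose $X\ge0$ with $\mathcal L_{K^k}^*(X)=-I$, and put
$P_\eta=P^k+\eta X\ge S$ for $\eta>0$. The map $K(\cdot)$ is smooth where
$G>0$, so $K(P_\eta)-K^{k+1}=O(\eta)$. By \eqref{eq:square} and
\eqref{eq:min},
\begin{align*}
\Phi(P_\eta,K^{k+1})&=\mathcal R(P_\eta)+O(\eta^2)\\
&\le\Phi(P_\eta,K^k)+O(\eta^2)=-\eta I+O(\eta^2).
\end{align*}
For small $\eta$, therefore, $\mathcal L_{K^{k+1}}^*(P_\eta-S)<0$, and
Lemma~\ref{lem:lyap}(ii) gives $K^{k+1}\in\Kms$. Up to scale, $P_\eta-S$ is
the Lyapunov function of \cite[Lemma~4.3]{ar}; only its verification is
different.

As in Appendix~\ref{app:main}, $P^k$ decreases to a limit $P^+\ge S$ with
$G(P^+)>0$, $\mathcal R(P^+)=0$ and $K^k\to K(P^+)$. By the Schur complement,
$P^+\in\mathcal M$. Since $S$ was arbitrary, $P^+$ is the greatest element
of $\mathcal M$. \hfill$\square$

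\end{document}
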